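# Accuracy limits of multilevel ptychography with automatic regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the accuracy that coarse grids can give the ptychographic solver MAGPIE. The data are Poisson, the number of scans and the dose per pixel are fixed, and the $m\times m$ probe window is refined. We consider cycles on $\ell$ grids whose fine-grid steps are comparable across pixels and whose level-$j$ steps are at most $\min\{\Gamma,2^j\}$ times larger. MAGPIE's automatic regularization selection gives $\Gamma=1$.

If such a cycle yields descent directions, then with high probability the error of the nonlinear iteration cannot stay below $c/(\Gamma\ell)$ from sweep $T$ to sweep $2T$, for any $T$. This holds for all bounded probes and objects, given non-negligible noise and an inexact start.

For a family of random phase masks and smooth phase objects of small fixed contrast, the bound is attained up to a factor $\log^{7/2}(\Gamma\ell)$, for $\Gamma$ up to a small power of $m$. On this family, the sustained error is bounded away from zero for single-level cycles and is $(\log m)^{-1+o(1)}$ for suitably damped MAGPIE. It falls to a negative power of $m$ when automatic selection is abandoned.

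**Keywords:** phase retrieval · multigrid optimization · ptychography · early stopping · lower bounds

## 1 Introduction

Ptychography recovers a complex object from the diffraction intensities of overlapping illuminated regions. Photon counts are noisy, so a solver such as rPIE [2] eventually fits noise. Its accuracy depends on how much of the object it recovers before this happens.

Following earlier multigrid work [3], Zhang, Li and Di [1] added coarse-grid corrections to each rPIE update. The resulting method, MAGPIE, has two guarantees on a pair of grids. The coarse correction is a descent direction [1, Theorem 4.3], and the coarse regularization is selected automatically so that the coarse step is no larger than the fine one [1, Proposition 4.4]. In their experiments, the reconstruction error decreases with every added level.

Later work bounds residuals in the blind problem [4] and the decrease of quadratic objectives under sampled coarse corrections [5]. Both assess reconstruction error numerically, and the analysis of ePIE in [6] concerns stationarity. We know of no earlier upper or lower bound on the error of MAGPIE under noise.

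Early stopping is well understood for linear inverse problems [7], including iterations with smoothing preconditioners [8]. Scale-dependent weights are classical in multilevel preconditioning [9]. In phase retrieval, early stopping has been analyzed for sparse signals [10], and coarse subspaces for random measurements [11]. These results do not cover sequential ptychographic updates with Poisson data.

In this paper, we show that the two guarantees of [1] limit the accuracy of the method. Let $\Gamma$ bound the ratio of coarse to fine steps. For descent cycles on $\ell$ grids, the best sustained error satisfies
$$
\frac{c}{\Gamma\ell}\ \le\ \text{error}\ \le\ \frac{C\log^{7/2}(\Gamma\ell)}{\Gamma\ell}.
$$
The lower bound holds for general probes, objects and transfer weights, under the assumptions of Section 3. The upper bound holds at depth $\ell=\log_2m$ on the family of Section 4, where MAGPIE itself attains it for $\Gamma=1$. On that family MAGPIE provably outperforms rPIE, and no choice of weights that keeps both guarantees improves on it by more than a power of $\log\log m$.

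The results have three restrictions.

- The lower bound concerns accuracy sustained from sweep $T$ to sweep $2T$. It covers a single stopping time only if the run has stayed near the object.
- Descent is a hypothesis, and deep MAGPIE cycles violate it for some probes. Without it, we prove only a bound in terms of the step size.
- The upper bound requires very large $m$, and we make no quantitative claim at $m=128$.

Section 2 describes the problem and the cycles, Section 3 gives the lower bound, and Section 4 constructs the matching examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 2D ptychographic phase retrieval with Poisson data

Products and quotients of vectors are entrywise. On the window, the detector and the object we use $\langle x,y\rangle=m^{-2}\sum_r\bar x_ry_r$ and its norm $\|\cdot\|$. We write $\operatorname{avg}$ for the mean over detector pixels, and $\mathcal F$ for the unitary Fourier transform.

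The matrices $P_1,\dots,P_N$ extract $m\times m$ windows that cover the object $z^*$. With probe $Q$, the measured amplitudes are
$$
b_k=\sqrt{\eta\,\mathrm{Poisson}(|a_k|^2/\eta)},\qquad a_k=\mathcal F(Q\,P_kz^*),
$$
with independent counts. The gradient of the $k$-th misfit is
$$
g_k(z)=|Q|^2P_kz-\bar Q\,\mathcal F^{-1}\big(b_k\operatorname{sgn}\mathcal F(Q\,P_kz)\big).
$$
Here $\operatorname{sgn}w=w/|w|$, and $\operatorname{sgn}0$ may be any unimodular number. For every such choice,
$$
|\operatorname{sgn}(w+w')-\operatorname{sgn}w|\le2\min\{1,|w'|/|w|\}.\tag{2.1}
$$

We study the iteration
$$
z^{i+1}=z^i-P_k^\top Bg_k(z^i),\qquad k=k_i,\tag{2.2}
$$
where the matrix $B$ is defined below. Each sweep of $N$ updates visits every window once, in any order.

**Quality metrics.** Amplitude fitting is biased under Poisson noise, so we allow any fixed calibration $\lambda>0$ and set
$$
\operatorname{err}(z)=\min_{|\phi|=1}\|z-\lambda\phi z^*\|,\qquad
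\operatorname{Err}(T)=\max_{NT\le i\le2NT}\operatorname{err}(z^i).
$$

### 2.2 Multilevel cycles

Let $E_j$ replace a vector by its averages over dyadic cells of side $2^j$, and let $V_j$ be its range. Cells of side 2 are called bins.

**Definition 2.1 (Cycle).** A cycle on $\ell$ grids consists of a positive weight vector $\omega$ and positive step vectors $\tau_j\in V_j$ for $0\le j<\ell$. Here $\tau_0=1/(u+|Q|^2)$, where $u$ is the fine-grid regularization. Put
$$
A_jg=\frac{E_j(\omega g)}{E_j\omega},\qquad K_jg=\tau_jA_jg,\qquad S_j=1-K_j|Q|^2,
$$
and require $0\le S_j\le1$. The cycle returns $Bg=q_0$, where
$$
q_\ell=0,\qquad q_j=K_jg+S_jq_{j+1}.\tag{2.3}
$$
Its *step* is $t=\max\tau_0$, and its *spread* is $\max\tau_0/\min\tau_0$. For $\Gamma\ge1$, it is *$\Gamma$-stable* if $\tau_j\le t\min\{\Gamma,2^j\}$ for all $j$. It is a *descent cycle* if $\operatorname{Re}\langle g,Bg\rangle\ge0$ for all $g$.

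The case $\ell=1$ includes rPIE. The case $\Gamma=1$ is the maximum-norm form of the stability inequality in [1], with every level compared to the finest.

**Proposition 2.2 (MAGPIE as a cycle).**

(a) Suppose no probe in MAGPIE's hierarchy has a zero entry. Then its inner solver is a 1-stable cycle with $\tau_j=1/A_j(u+|Q|^2)$. Any other admissible $\tau_1,\dots,\tau_{\ell-1}$ is obtained by changing the coarse regularization vectors.

(b) If $Q$ has no zero entry and $A_j=E_j$ for all $j$, the cycle is a descent cycle.

The proof is in Appendix A. Part (b) covers two-level MAGPIE, and covers every depth when $\omega$ is constant.

## 3 The lower bound

Fix a probe, an object, a start and a $\Gamma$-stable cycle of spread at most $\kappa$, all independent of the counts. Assume
$$
\|Q\|_\infty,\ \|z^*\|_\infty,\ \|z^0\|_\infty\le1,\qquad
\operatorname{avg}\operatorname{Var}(b_1)\ge\sigma^2,\qquad
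\operatorname{err}(z^0)\ge\delta.\tag{3.1}
$$
The variance condition holds when a fixed fraction of the detector has expected count bounded below. In this section, constants depend only on $N,\eta,\sigma,\delta,\kappa$ and $\lambda$.

We first limit how fast a descent cycle can move.

**Proposition 3.1 (Gain of a descent cycle).** A $\Gamma$-stable descent cycle with $t\Gamma\ell\le1/2$ satisfies $\|B\|\le8t\Gamma\ell$.

Stability alone does not imply this, because the weighted average $A_j$ can have norm close to $2^j$. The proof, in Appendix B, combines the nesting of the averages with an inequality of Kato [12]. That appendix also gives probes for which MAGPIE is not a descent cycle, for every $\ell\ge10$.

Next, near the object, noise pushes the iterates in a fixed direction that the deep levels cannot affect.

**Proposition 3.2 (Noise drift).** There are $c_1,r_0>0$, independent of $\delta$, such that the following holds with probability at least $1-C/m^2$. All $\|b_k\|\le C$, and there is a unit vector $v$, orthogonal to $z^*$ and $z^0$, for which
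$$
-\operatorname{Re}\sum_{k=1}^N\bar\phi_k\langle v,P_k^\top Bg_k(x^k)\rangle\ge c_1t
$$
whenever $|\phi_k|=1$ and $\|x^k-\lambda\phi_kz^*\|\le r_0$ for every $k$.

The proof is in Appendix C. Removing the initial error thus takes at least $c/(t\Gamma\ell)$ sweeps, while each sweep near the object adds noise of size $c_1t$.

**Theorem 3.3 (Accuracy limit).** Under (3.1), with probability at least $1-C/m^2$, the following hold for all $T\ge1$ and all scan orders.

(a) $\operatorname{Err}(T)\ge c\min\{1,t\}$.

(b) For a descent cycle, $\operatorname{Err}(T)\ge c/(\Gamma\ell)$.

(c) For a descent cycle, if $z^0,\dots,z^{NT}$ lie within $r_0$ of a single point $\lambda\phi z^*$ with $|\phi|=1$, then $\operatorname{err}(z^{NT})\ge c/(\Gamma\ell)$.

The proof is in Appendix D. The stopping time may depend on the data. By a union bound, so may a choice among $o(m^2)$ prescribed cycles.

For $\|Q\|_\infty=1$, the rPIE regularization $u=\alpha(1-|Q|^2)$ used in [1] has $t\ge1$ and spread at most $\max\{\alpha,1/\alpha\}$. At fixed $\alpha$, part (a) therefore gives an error floor independent of the depth, with no descent assumption. Part (b) limits what further damping can achieve.

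## 4 Attaining the bound

### 4.1 Construction

Let $m=2^\ell$. We use $\ell$ grids and a fixed square raster of $N$ windows with 50% overlap. The cells of different windows then align, so each $E_j$ also acts on the whole object.

**Probe.** For each bin $r$, draw $w_r$ independently and uniformly from the unit circle. On that bin, set
$$
Q=w_r\begin{pmatrix}e^{is}&-e^{-is}\\ ie^{is'}&-ie^{-is'}\end{pmatrix},\qquad i\sin s-\sin s'=\frac{2\bar w_r}{m},\qquad |s|,|s'|\le\frac\pi2 .
$$
Then $|Q|=1$, and every coarse probe equals $1/m$. MAGPIE therefore has constant $\omega$ and is a descent cycle. Setting $s=s'=0$ gives a probe $Q^0$ with $\|Q-Q^0\|_\infty\le\pi/m$.

**Object.** Fix $M,\beta>0$. We take any object with
$$
|z^*|=1,\qquad \|z^*-1\|\le\delta_0,\qquad \|z^*-E_jz^*\|\le M(2^j/m)^\beta\quad(j<\ell),
$$
where $\delta_0$ is a small constant. This includes samples of Hölder continuous phase functions of small amplitude.

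**Calibration and start.** Let $\varrho=2|\sin\Theta_1\sin\Theta_2|$ for independent uniform angles $\Theta_1,\Theta_2$, and let $U$ be an independent standard complex Gaussian. Define
$$
\mathsf b=\sqrt{\eta\,\mathrm{Poisson}(\varrho^2|U|^2/\eta)},\qquad \lambda=\mathbb E\big[\varrho|U|\,\mathsf b\big]\in(0,1].
$$
The number $\lambda$ depends only on $\eta$. We start from the constant vector $z^0=\lambda$.

**Regularization.** For a small constant $h_0\le1/2$, set
$$
\theta=\frac1{\Gamma\ell},\qquad J=\lceil33\log_2(1/\theta)\rceil,\qquad \tau_j=h_0\theta\min\{\Gamma,2^{\max(j-J,0)}\}.
$$
This is a $\Gamma$-stable descent cycle. For $\Gamma=1$ it is MAGPIE, with its own weights, automatic selection, and constant $u=\ell/h_0-1$.

### 4.2 Accuracy of the iteration

Put $J'=\lfloor(1-h_0)\ell\rfloor$ and $\tilde z=\operatorname{sgn}(E_{J'}z^*)\in V_{J'}$, and write $\tilde z_k=P_k\tilde z$. Assume $1\le\Gamma\le m^{c_0}$, where $c_0=\min\{1/100,h_0\beta/10\}$. Since $\|z^*-\tilde z\|\le2Mm^{-h_0\beta}$, for large $m$ we have
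$$
J+\log_2\Gamma\le\ell/2,\qquad J\le J',\qquad \ell^22^{-J/3}\le\theta^9,\qquad\|z^*-\tilde z\|\le\theta^9.\tag{4.1}
$$

The iterates depend on both the probe and the noise, so we need an estimate that is uniform in $z$.

**Proposition 4.1 (Coarse gradients).** There are real even $C^2$ functions $\alpha_1,\alpha_2$, depending only on $\eta$, with $\alpha_1(0),\alpha_2(0)>0$ and $\alpha_1(0)+\alpha_2(0)=\lambda$, that have the following property. Define
$$
G_k(x)=\Big(1-\frac{\alpha_1(\vartheta)}{\|x\|}\Big)x-\alpha_2(\vartheta)\operatorname{sgn}\langle\tilde z_k,x\rangle\,\tilde z_k,\qquad\cos\vartheta=\frac{|\langle\tilde z_k,x\rangle|}{\|x\|}.
$$
With probability at least $1-C/m$, all $\|b_k\|\le2$, and
$$
\|E_Jg_k(z)-G_k(x)\|\le C\Big(\theta+\sqrt{\log(1/\theta)}\,\|P_kz-x\|\Big)
$$
for all $k$ and all $z$ such that $x=E_JP_kz$ satisfies $\lambda/2\le\|x\|\le2$.

The proof is in Appendices E and F.

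**Theorem 4.2 (Matching upper bound).** Fix $N,\eta,M,\beta$. There are $\delta_0,h_0,C>0$ such that, for all large $m$ and $1\le\Gamma\le m^{c_0}$, the construction above satisfies
$$
\operatorname{Err}(T)\le\frac{C\log^{7/2}(\Gamma\ell)}{\Gamma\ell}
$$
at a deterministic $T\le C\log(\Gamma\ell)$. This holds with probability at least $1-C/m$, simultaneously for all scan orders.

**Corollary 4.3 (Three regimes).** Suppose also that $\operatorname{err}(z^0)\ge\delta$ for a fixed $\delta>0$. For cycles of bounded spread chosen independently of the counts, each statement below holds with probability tending to one.

- A single-level cycle has $\inf_T\operatorname{Err}(T)\ge c$.
- A 1-stable descent cycle has $\inf_T\operatorname{Err}(T)\ge c/\log m$, and MAGPIE attains $C(\log\log m)^{7/2}/\log m$.
- The cycle above with $\Gamma=m^{c_0}$ attains $Cm^{-c_0}\log^{5/2}m$.

Both results are proved in Appendix G.

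## 5 Conclusion

Under descent, the coarse grids can reduce the sustained error by at most a constant times the number of levels times the ratio of coarse to fine steps. This limit is sharp up to logarithms of that product. Automatic regularization selection fixes the ratio at one. On our examples, relaxing it turns a logarithmic gain into a polynomial one at the same cost per sweep.

It remains open whether small-step MAGPIE obeys the same limit on probes for which descent fails, and what the best power of $m$ is.

## References

[1] B. Zhang, Q. Li, Z. W. Di. MAGPIE: Multilevel-Adaptive-Guided solver for ptychographic phase retrieval. arXiv:2504.10118.

[2] A. Maiden, D. Johnson, P. Li. Further improvements to the ptychographical iterative engine. *Optica* 4 (2017).

[3] S. Wu Fung, Z. W. Di. Multigrid optimization for large-scale ptychographic phase retrieval. *SIAM J. Imaging Sci.* 13 (2020).

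[4] B. Zhang, J. Deng, Y. Jiang, Z. W. Di. Coupled stochastic multigrid reconstruction for blind ptychography. arXiv:2511.01793.

[5] Z. W. Di. Stochastic multilevel sampling for inverse problems via coarse-space identifiability. arXiv:2611.12667.

[6] O. Melnyk. Convergence properties of gradient methods for blind ptychography. arXiv:2306.08750.

[7] G. Blanchard, M. Hoffmann, M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. arXiv:1606.07702.

[8] H. Egger, A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.* 101 (2005).

[9] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55 (1990).

[10] F. Wu, P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. *Inf. Inference* 12 (2023).

[11] Multiscale method for subsampled random phase retrieval. arXiv:2612.30894.

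[12] T. Kato. On an inequality of Hardy, Littlewood, and Pólya. *Adv. Math.* 7 (1971).

[13] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59 (2006).

## A Proof for Proposition 2.2

(a) Let $Q_j,u_j,\gamma_j$ be the probe, regularization and surrogate gradient on level $j$, prolonged to the finest grid, with $\gamma_0=g$. Put $W_j=|Q_j|^2/E_j|Q_{j-1}|^2$. Substituting the weights of [1] gives
$$
(\gamma_j,\ |Q_j|^2,\ u_j)=W_j\,E_j(\gamma_{j-1},\ |Q_{j-1}|^2,\ u_{j-1}).
$$
Take $\omega=W_1\cdots W_{\ell-1}$. By induction, this triple equals $A_j(g,|Q|^2,u)$ multiplied by a positive vector in $V_j$.

If $-q_j$ is the correction returned by level $j$, post-smoothing reads
$$
q_j=q_{j+1}+\frac{\gamma_j-|Q_j|^2q_{j+1}}{u_j+|Q_j|^2}.
$$
This is (2.3) with $\tau_j=1/A_j(u+|Q|^2)\le t$. Varying $u_j\ge0$ changes only $\tau_j$ and produces every admissible value.

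(b) Write $g=|Q|^2e$. By (2.3), $e-Bg$ is obtained from $e$ by applying the maps $x\mapsto x-K_j(|Q|^2x)$ for $j=\ell-1,\dots,0$.

On each level-$j$ cell, this map subtracts $1-S_j\in[0,1]$ times the $|Q|^2$-weighted mean of $x$. It therefore does not increase $\|Qx\|$. Hence $\|Q(e-Bg)\|\le\|Qe\|$, and expanding the square gives $\operatorname{Re}\langle g,Bg\rangle\ge0$. ∎

## B Proof for Proposition 3.1

Matrix inequalities here are entrywise. Put $K=\sum_jK_j$. We have $B=\sum_jS_0\cdots S_{j-1}K_j$ and $S_j\ge1-t\Gamma$, so $K/2\le B\le K$.

Since $A_iA_j=A_{\max(i,j)}$ and $\tau_j\in V_j$, we have $K_iK_j\le t\Gamma K_{\max(i,j)}$. Therefore
$$
0\le B^2\le K^2\le2t\Gamma\ell K\le4t\Gamma\ell B.
$$
The operator norm is monotone on nonnegative matrices, so $\|B^2\|\le4t\Gamma\ell\|B\|$.

Kato's inequality [12] states that if $\operatorname{Re}\langle x,Bx\rangle\ge0$ for all $x$, then $\|Bx\|^2\le2\|x\|\|B^2x\|$. Thus $\|B\|^2\le2\|B^2\|\le8t\Gamma\ell\|B\|$. ∎

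**Failure of descent.** Take $m=2^{\ell-1}$, $|Q|=1$, and constant $u$ with $t\ell\le1/2$. Let $Q$ have average 1 on one bin and average $\epsilon>0$ on all others.

As $\epsilon\to0$, MAGPIE's weight $\omega$ concentrates on the exceptional bin, so $\|A_{\ell-1}\|\to2^{\ell-2}$. Since $B\ge tA_{\ell-1}/2$, we get $\|B\|>8t\ell$ for $\ell\ge10$ and small $\epsilon$. By Proposition 3.1, this is not a descent cycle.

## C Proof for Proposition 3.2

**Lemma C.1.** Let $B'$ be the cycle truncated to the levels $j<J_0$. Then $ct\|g\|\le\|B'g\|\le Ct\|g\|$, with constants depending only on $J_0$ and $\kappa$. Moreover, $\operatorname{rank}(B-B')\le m^24^{-J_0}$.

*Proof.* We may assume $J_0\le\ell$. The matrix $B-B'$ is zero or factors through $A_{J_0}$, which gives the rank bound. The matrix $B'$ is block diagonal with blocks of size at most $4^{J_0}$, so it suffices to work in the maximum norm. The upper bound follows from $\tau_j\le2^jt$.

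For the lower bound, run (2.3) from $q_{J_0}=0$. We claim that
$$
A_jg=y_j-\mu_jq_{j+1},\qquad \mu_j\ge0,\qquad\|y_j\|_\infty\le\kappa\|q_0\|_\infty/t.
$$
For $j=0$, take $y_0=q_0/\tau_0$ and $\mu_0=S_0/\tau_0$. For $j\ge1$, apply $A_j$ to the previous identity and substitute (2.3). With $\mu'=A_j\mu_{j-1}$, this gives
$$
y_j=\frac{A_jy_{j-1}}{1+\mu'\tau_j},\qquad \mu_j=\frac{\mu'S_j}{1+\mu'\tau_j},\qquad q_j=\tau_jy_j+\frac{S_j}{1+\mu'\tau_j}\,q_{j+1}.
$$
The claim follows, and so does $\|q_1\|_\infty\le2^{J_0}\kappa\|q_0\|_\infty$. Finally, $g=(q_0-S_0q_1)/\tau_0$. ∎

**Moments.** Put $\zeta_k=b_k-|a_k|$. If $X$ is Poisson with mean $\mu$, then $|\sqrt X-\sqrt\mu|$ is at most both $|X-\mu|/\sqrt\mu$ and $|X-\mu|^{1/2}$. Hence, entrywise,
$$
\mathbb E\zeta_k^2\le\min\{\eta,2|a_k|^2\},\qquad\mathbb E\zeta_k^4\le4\eta^2.\tag{C.1}
$$
Chebyshev's inequality gives $\|b_k\|\le C$ outside an event of probability $C/m^2$. Also $\sigma\le\|a_1\|\le\min\{\|Q\|,\|z^*\|\}$.

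**The direction $v$.** The matrix
$$
M_0=\operatorname{diag}(\bar Q)\,\mathcal F^{-1}\operatorname{diag}\big(\sqrt{\operatorname{Var}b_1}\,\operatorname{sgn}a_1\big)
$$
has squared norm at most $\eta$. Its squared Frobenius norm is $m^2\|Q\|^2\operatorname{avg}\operatorname{Var}b_1\ge m^2\sigma^4$. So at least $\nu m^2$ of its singular values are at least $\sigma^2/\sqrt2$, where $\nu=\sigma^4/(2\eta)$.

Choose $J_0$ with $N4^{-J_0}\le\nu/4$. Let $\Pi$ project onto the orthogonal complement of $z^*$, $z^0$ and the ranges of all $P_k^\top(B-B')$. We may assume that $m$ is large, so $\Pi$ removes at most $\nu m^2/2$ dimensions. By Lemma C.1 and interlacing, $\Pi P_1^\top B'M_0$ has at least $\nu m^2/2$ singular values above $ct$.

Set
$$
g_k^*=g_k(\lambda z^*),\qquad Y=-\Pi\sum_kP_k^\top B'g_k^* .
$$
Then $Y=\mathbb EY+M_1(b-\mathbb Eb)$ for a deterministic matrix with $\|M_1\|\le Ct$. The $Nm^2$ entries of $b-\mathbb Eb$ are independent and have bounded fourth moments. Expanding the quadratic form $\|Y\|^2$ gives
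$$
\mathbb E\|Y\|^2\ge\|\mathbb EY\|^2+ct^2,\qquad\operatorname{Var}\|Y\|^2\le Ct^2m^{-2}\big(\|\mathbb EY\|^2+t^2\big).
$$
Thus $\|Y\|\ge2c_1t$ with probability at least $1-C/m^2$. For $v=Y/\|Y\|$,
$$
-\sum_k\langle v,P_k^\top Bg_k^*\rangle\ge2c_1t,\qquad|\langle v,P_k^\top Bg\rangle|\le Ct\|g\|\quad\text{for all }g.\tag{C.2}
$$

**Nearby points.** Fix $\epsilon\in(0,1)$, and let $\chi_k$ indicate the detector pixels where $|a_k|<\epsilon$ or $|\zeta_k|>1/\epsilon$. By (C.1) and Chebyshev's inequality, all $\|\chi_k\zeta_k\|\le C\epsilon$ with probability at least $1-C_\epsilon/m^2$. For every vector $y$, (2.1) gives
$$
b_k\big|\operatorname{sgn}(\lambda a_k+y)-\operatorname{sgn}a_k\big|\le C\epsilon^{-2}|y|+2\chi_k|\zeta_k|.
$$
Consequently, $\|\bar\phi g_k(x)-g_k^*\|\le C(\epsilon+r_0\epsilon^{-2})$ whenever $\|x-\lambda\phi z^*\|\le r_0$. Choose first $\epsilon$ and then $r_0$ small, and apply (C.2). ∎

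## D Proof for Theorem 3.3

We work on the event of Proposition 3.2. Let $\epsilon=\operatorname{Err}(T)$. For (a) and (b), we may assume $\epsilon\le\min\{r_0,\lambda\sigma/2,\delta/2\}$.

For $NT\le i\le2NT$, let $\phi_i=\operatorname{sgn}\langle z^*,z^i\rangle$ be the optimal phase, and put $U_i=\bar\phi_i\langle v,z^i\rangle$. Since $v\perp z^*$, we have $|U_i|\le\epsilon$. Moreover,
$$
U_{i+1}-U_i=-\bar\phi_i\langle v,P_k^\top Bg_k(z^i)\rangle+(\bar\phi_{i+1}-\bar\phi_i)\langle v,z^{i+1}\rangle.
$$
Sum real parts over $T$ sweeps and apply Proposition 3.2 to each sweep. With $\Delta=\max_i|\phi_{i+1}-\phi_i|$, we obtain
$$
c_1t\le\epsilon\,(2/T+N\Delta).\tag{D.1}
$$
Since $\Delta\le2$, this proves (a). It also proves (b) when $t\Gamma\ell>1/2$.

Now let the cycle be a descent cycle with $t\Gamma\ell\le1/2$, so that $\|B\|\le8t\Gamma\ell$. In the range of $i$ above, $|\langle z^*,z^i\rangle|\ge\lambda\sigma^2/2$ and $\|g_k(z^i)\|\le C$. By (2.1), $\Delta\le Ct\Gamma\ell$.

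For every $i\ge0$ we have $\|z^{i+1}-z^i\|\le\|B\|(\|z^i-z^0\|+C)$, and hence $\|z^i-z^0\|\le C(e^{i\|B\|}-1)$. Therefore
$$
\operatorname{err}(z^{NT})\le\delta/2\quad\Longrightarrow\quad T\ge\frac{c}{t\Gamma\ell}.\tag{D.2}
$$
Substituting both estimates into (D.1) proves (b).

For (c), apply Proposition 3.2 to the first $T$ sweeps with the fixed phase $\phi$. Since $v\perp z^0$, we get
$$
\operatorname{err}(z^{NT})\ge|\langle v,z^{NT}\rangle|\ge c_1Tt.
$$
This suffices if $t\Gamma\ell>1/2$. Otherwise, combine it with (D.2). ∎

## E A uniform Gaussian approximation

Fix a window $k$ and write $\hat x=\mathcal F(Qx)$. For $x,y\in V_J$, let $(U,X,Y)$ be a circular complex Gaussian vector, independent of $\varrho$, whose covariances are the inner products of $(\tilde z_k,x,y)$. For example, $\mathbb E\bar YX=\langle y,x\rangle$. Generate $\mathsf b$ from $\varrho$ and $U$ as in Section 4.1.

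**Lemma E.1.** Let $\psi:\mathbb C^2\times[0,\infty)\to\mathbb C$ have modulus and Lipschitz constant at most 1. With probability at least $1-C/m$, all $x,y\in V_J$ of norm at most 2 satisfy
$$
\big|\operatorname{avg}\psi(\hat x,\hat y,b_k)-\mathbb E\psi(\varrho X,\varrho Y,\mathsf b)\big|\le C\theta^9.
$$

*Proof.* The window has $D=4^{\ell-J}$ cells of level $J$, each containing $p=4^{J-1}$ bins.

**Removing the counts.** Condition on $Q$, and let $\bar\psi(a,\hat x,\hat y)$ be the mean of $\psi$ over the count at amplitude $|a|$. Apply Hoeffding's inequality on a $1/m$-net of pairs $(x,y)$, of size $e^{CD\ell}$. With probability at least $1-C/m$, this replaces $\psi$ by $\bar\psi$ with uniform error $C\sqrt\ell\,2^{-J}$.

Poisson laws with means $\mu,\mu'$ have total variation distance at most $|\sqrt\mu-\sqrt{\mu'}|$. So $\bar\psi$ is $C$-Lipschitz. By Parseval's identity, replacing $(Q,z^*)$ by $(Q^0,\tilde z)$ then costs $C(1/m+\|z^*-\tilde z\|)$.

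**Reduction to independent sums.** Write $Z=(\tilde z_k,x,y)$, so that $\|Z\|^2\le9$, and let $Z_r\in\mathbb C^3$ be its value on bin $r$. Then $\mathcal F(Q^0Z)_\xi=\rho(\xi)X_\xi(Z)$, where
$$
\rho(\xi)=\tfrac12(1+ie^{-2\pi i\xi_1/m})(1-e^{-2\pi i\xi_2/m}),\qquad
X_\xi(Z)=\frac1{\sqrt{pD}}\sum_rw_rZ_re^{-4\pi i\xi\cdot r/m}.
$$
We have $\operatorname{avg}|X_\xi(Z)|^2=\|Z\|^2$. Put $\Sigma(Z)=(pD)^{-1}\sum_rZ_rZ_r^*$. For a circular Gaussian $\mathcal N_\Sigma$ of covariance $\Sigma$, define
$$
\Psi(Z,\Sigma)=\operatorname{avg}\,\mathbb E_{\mathcal N}\,\bar\psi\big(\rho(\xi)(X_\xi(Z)+\mathcal N_\Sigma)\big).
$$
This function is $C$-Lipschitz in $Z$ and $\tfrac12$-Hölder in $\Sigma$. We must compare $\Psi(Z,0)$ with $\Psi(0,\Sigma(Z))$.

**Replacing one block.** For $s=1,2,4,\dots,D$, consider triples $(Z',Z'',\Sigma)$ with these properties:

- $Z',Z''\in V_J^3$ have disjoint supports of at most $s$ cells each;
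- $\|Z'\|^2$, $\|Z''\|^2$ and $\operatorname{tr}\Sigma$ are at most 9;
- $|Z_r''|^2\le18D/s$ for all $r$.

We claim that, with probability at least $1-C/m$, all such triples satisfy
$$
\big|\Psi(Z'+Z'',\Sigma)-\Psi(Z',\Sigma+\Sigma(Z''))\big|\le C\big(\sqrt{\ell/p}+(ps)^{-1/6}\big).\tag{E.1}
$$
Fix a triple and condition on the phases outside the support of $Z''$. The first term is $C(ps)^{-1/2}$-Lipschitz in the remaining phases, in Euclidean distance. Uniform phases are Lipschitz images of Gaussians. By Gaussian concentration, the term deviates from its conditional mean by more than $\epsilon$ with probability at most $4e^{-c\epsilon^2ps}$.

The summands of $X_\xi(Z'')$ are independent and circular, and their third absolute moments sum to at most $C(ps)^{-1/2}$. Smooth $\bar\psi$ at scale $\epsilon'$ and replace the summands one at a time by Gaussians (Lindeberg's method). The conditional mean then differs from the second term of (E.1) by at most $C\epsilon'+C\epsilon'^{-2}(ps)^{-1/2}$. We take $\epsilon'=(ps)^{-1/6}$.

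The triples admit an $m^{-2}$-net of size $e^{Cs\ell}$. A union bound with $\epsilon=C\sqrt{\ell/p}$ proves the claim.

**Summing the blocks.** As is customary in compressed sensing [13], order the cells by decreasing $|Z|$. Let $Z^{[s]}$ retain the first $s$ cells, with $Z^{[1/2]}=0$. The triple
$$
\big(Z^{[s/2]},\ Z^{[s]}-Z^{[s/2]},\ \Sigma(Z-Z^{[s]})\big)
$$
has the three properties above. Summing (E.1) over $s$ telescopes to
$$
|\Psi(Z,0)-\Psi(0,\Sigma(Z))|\le C\ell^22^{-J/3}.
$$
By circular symmetry, $\Psi(0,\Sigma(Z))$ is a Riemann sum for $\mathbb E\psi(\varrho X,\varrho Y,\mathsf b)$, with error $C/m$. Now apply (4.1). ∎

## F Proof for Proposition 4.1

**The Gaussian model.** Write $\mathbb E[\varrho\mathsf b\mid U]=F(|U|^2)$. The derivatives of $\mu\mapsto\mathbb E\sqrt{\mathrm{Poisson}(\mu)}$ are expectations of finite differences of the square root. Hence $F(0)=0$, $F'>0$, and $F',F'',F'''$ are bounded.

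Gaussian integration by parts gives
$$
\mathbb E[\varrho\bar Y\mathsf b\operatorname{sgn}X]=\langle y,x\rangle\,\mathbb E\frac{F(|U|^2)}{2|X|}+\langle y,\tilde z_k\rangle\,\mathbb E\big[F'(|U|^2)\bar U\operatorname{sgn}X\big].
$$
This is justified by smoothing $\operatorname{sgn}$, since $1/|X|$ is integrable.

Represent $X=\|x\|\operatorname{sgn}\langle\tilde z_k,x\rangle X_0$ and $U=X_0\cos\vartheta+X_1\sin\vartheta$, with $X_0,X_1$ independent and standard. Define
$$
\alpha_1(\vartheta)=\mathbb E\frac{F(|U|^2)}{2|X_0|},\qquad\alpha_2(\vartheta)=\mathbb E\big[F'(|U|^2)\bar U\operatorname{sgn}X_0\big].
$$
These functions are $C^2$ and positive at zero, and they are real and even by symmetry. We obtain
$$
\langle y,G_k(x)\rangle=\langle y,x\rangle-\mathbb E[\varrho\bar Y\mathsf b\operatorname{sgn}X].\tag{F.1}
$$
Taking $x=y=\tilde z_k$ shows that $\alpha_1(0)+\alpha_2(0)=\lambda$.

**Truncation.** Choose a $C/\theta$-Lipschitz cutoff $\chi(\hat x,\hat y,b)\in[0,1]$ such that

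- $\chi=1$ when $|\hat x|\ge2\theta$ and $|\hat y|,b\le1/\theta$;
- $\chi=0$ when $|\hat x|\le\theta$ or $\max\{|\hat y|,b\}\ge2/\theta$.

The functions
$$
\psi_1=\chi b^2,\qquad\psi_2=\chi\,\overline{\hat y}\,b\operatorname{sgn}\hat x,\qquad\psi_3=\chi^2|\hat y|^2b^2/|\hat x|^2
$$
have modulus and Lipschitz constant at most $C\theta^{-7}$. By Lemma E.1, their averages are uniformly within $C\theta^2$ of their Gaussian expectations.

Let $\lambda/2\le\|x\|\le2$ and $\|y\|=1$. Conditional on $X$, we have $\mathbb E[|U|^2\mid X]\le C(1+|X|^2)$ and $\mathbb E[|U|^2|Y|^2\mid X]\le C(1+|X|^4)$. Also $\mathbb E[\mathsf b^2\mid\varrho,U]=\varrho^2|U|^2$ and $\varrho\le2$. Therefore
$$
\mathbb E(1-\chi)\mathsf b^2\le C\,\mathbb E\big[\varrho^2\min\{1,\theta^2/\varrho^2\}\big]+\theta^2\,\mathbb E\big[\mathsf b^2(\varrho^2|Y|^2+\mathsf b^2)\big]\le C\theta^2,
$$
$$
\mathbb E\psi_3\le C\,\mathbb E\big[(1+|X|^4)|X|^{-2};\ |X|\ge\theta/2\big]\le C\log(1/\theta).
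$$

Given $Q$, the quantity $\|b_k\|^2$ has mean $1=\mathbb E\mathsf b^2$ and variance $\eta/m^2$. So $\|b_k\|^2\le1+m^{-1/2}\le1+\theta^2$ with probability at least $1-\eta/m$. Subtracting the estimate for $\psi_1$ gives $\operatorname{avg}(1-\chi)b_k^2\le C\theta^2$.

**Conclusion.** Put $f=P_kz-x$. For a unit vector $y\in V_J$,
$$
\langle y,g_k(z)\rangle=\langle y,x\rangle-\operatorname{avg}\big[\overline{\hat y}\,b_k\operatorname{sgn}(\hat x+\hat f)\big].
$$
By (2.1) and the Cauchy–Schwarz inequality, the last average differs from $\operatorname{avg}\psi_2$ by at most $C\theta+2(\operatorname{avg}\psi_3)^{1/2}\|f\|$. Likewise, $\mathbb E\psi_2$ is within $C\theta$ of the expectation in (F.1). Since $G_k(x)\in V_J$, taking the supremum over $y$ completes the proof. ∎

## G Proof for Theorem 4.2 and Corollary 4.3

**The cycle.** Put $L=\log(1/\theta)$. We have $B=\sum_j\nu_jE_j$, where $\nu_j=\tau_j\prod_{i<j}(1-\tau_i)\in[\tau_j/2,\tau_j]$. Viewed on the whole object, $B$ is positive semidefinite and commutes with every $E_j$ and every $P_k^\top P_k$.

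Let $h=\sum_j\nu_j=\|B\|$. By (4.1), $h_0/6\le h\le h_0$, and
$$
\|B(I-E_J)\|\le Ch\theta L,\qquad\|(B-hI)E_{J'}\|\le6h_0h.\tag{G.1}
$$

**Linearization.** Put $\gamma=\alpha_2(0)/\lambda\in(0,1)$. Since $\alpha_1,\alpha_2$ are even and $C^2$,
$$
G_k(\lambda\tilde z_k+e)=H_ke+O(\|e\|^2),\qquad
H_ke=\operatorname{Re}\langle\tilde z_k,e\rangle\,\tilde z_k+\gamma\big(e-\langle\tilde z_k,e\rangle\tilde z_k\big).
$$
The real-linear map $H=\sum_kP_k^\top H_kP_k$ preserves $V_{J'}$ and satisfies
$$
\operatorname{Re}\langle e,He\rangle\ge\gamma\sum_k\min_{s\in\mathbb R}\|P_k(e-is\tilde z)\|^2\ge c\min_{s\in\mathbb R}\|e-is\tilde z\|^2.\tag{G.2}
$$
For the last inequality, note that adjacent windows share half their pixels and $|\tilde z|=1$. Their optimal values of $s$ thus differ by at most a constant times their residuals, and the raster is connected.

**Three scales.** Work on the event of Proposition 4.1, and let $T=\lceil C_1L/h\rceil$ with $C_1$ chosen below. Decompose $z^i=x^i+y^i+f^i$, where
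$$
x^i=E_{J'}z^i,\qquad y^i=(E_J-E_{J'})z^i,\qquad f^i=(I-E_J)z^i.
$$
Set $\Delta_i=\min_{|\phi|=1}\|x^i-\lambda\phi\tilde z\|$. Initially $y^0=f^0=0$ and $\Delta_0\le\delta_0+\theta$.

Fix a small $r_1>0$. The estimates below hold for $i\le2NT$, up to and including the first index at which $\Delta_i+\|y^i\|+\|f^i\|>r_1$.

*Fine scales.* Before that index $\|g_k(z^i)\|\le C$. By (G.1), $\|f^i\|\le Cih\theta L\le C\theta L^2$. The error in Proposition 4.1 is therefore at most $C\theta L^{5/2}$.

*Intermediate scales.* Since $\tilde z\in V_{J'}$, the formula for $G_k$ gives
$$
y^{i+1}=(I-\mu_iBP_k^\top P_k)y^i+O(h\theta L^{5/2}),
$$
where $\mu_i\in[0,1]$ if $r_1$ is small. The linear factor has norm at most 1. Hence $\|y^i\|\le\varepsilon:=C\theta L^{7/2}$.

*Coarse scales.* Consider a sweep starting at index $i$. The maps $G_k$ commute with global phase rotations, so we may assume the optimal phase is 1. Then $e=x^i-\lambda\tilde z$ has norm $\Delta_i$ and is real-orthogonal to $i\tilde z$.

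By the linearization, the coarse component moves by at most $Ch(\Delta_i+\varepsilon)$ during the sweep. Together with (G.1), this gives
$$
x^{i+N}-\lambda\tilde z=e-hHe+O\big(h(r_1+h_0)\Delta_i+h\varepsilon\big),
$$
where the implied constant depends only on $N$ and $\eta$. Choose $r_1$ and $h_0$ small. By (G.2), $\Delta_{i+N}\le(1-ch)\Delta_i+Ch\varepsilon$. Including the updates within a sweep,
$$
\Delta_i\le2(1-ch)^{\lfloor i/N\rfloor}\Delta_0+C\varepsilon.
$$

Take $\delta_0=r_1/4$. Since $\varepsilon\to0$, the threshold $r_1$ is never crossed when $m$ is large. Choose $C_1$ so that $(1-ch)^T\le\theta$. For $NT\le i\le2NT$, we then have
$$
\operatorname{err}(z^i)\le\Delta_i+\|y^i\|+\|f^i\|+\|z^*-\tilde z\|\le C\theta L^{7/2}.
$$
This proves Theorem 4.2. ∎

**The corollary.** Apply Lemma E.1 with $x=\tilde z_1$ and $\psi=\min\{1,|\hat x|\}$. With probability at least $1-C/m$, a fixed fraction of the entries of $|a_1|$ exceed a fixed positive constant. Conditional on such a probe, (3.1) holds with $\sigma$ depending only on $\eta$.

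Single-level cycles are descent cycles, and every cycle has at most $\log_2m+1$ grids. The lower bounds now follow from Theorem 3.3(b). The upper bounds follow from Theorem 4.2 with $\Gamma=1$ and $\Gamma=m^{c_0}$. ∎
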